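# The asymmetric bottleneck traveling salesman problem: Toughness, spanning closed walks and an approximate min–max theorem

Claude

*Autonomous unpublished manuscript*

**Keywords:** Traveling salesman problem; Bottleneck problems; Toughness; Flow–cut gap; Lower bounds

## Abstract

The width of a digraph is the largest number of nodes none of which can reach another. If a spanning closed walk visits each node at most $k$ times, then deleting a nonempty node set $S$ leaves width at most $k|S|$. We prove the converse for strongly connected digraphs, up to an absolute constant factor in the number of visits. This is a directed counterpart of Win's toughness theorem.

The main step is a flow–cut theorem. For arbitrary rational arc capacities, the analogous condition on arc sets guarantees a Held–Karp circulation within four times the capacities, and no factor below two suffices. We round this circulation using the recent strong thin tree theorem, whose constant we do not evaluate.

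For the asymmetric bottleneck traveling salesman problem with the triangle inequality, we obtain a combinatorial lower bound within a constant factor of the optimum. Restricting the bound to deletions of at most $s$ of the $n$ nodes gives worst-case ratio $\Theta(n/s)$. We also show that every connected simple Eulerian digraph has a Hamiltonian power of exponent $O(\sqrt n)$.

## 1. Introduction

Consider a complete digraph $G$ on a set $V$ of $n\ge3$ nodes, with nonnegative rational arc costs $c_{ij}$. The asymmetric bottleneck traveling salesman problem (BTSP) asks for a Hamiltonian cycle, or tour, attaining

$$\mathrm{OPT}=\min_H\ \max\{c_{ij}:(i,j)\in H\}.$$

Let $G_z$ be the spanning subgraph formed by the arcs of cost at most $z$. A lower bound on OPT amounts to a reason why some $G_z$ is not Hamiltonian.

For symmetric costs satisfying the triangle inequality, it is enough to look for cut nodes. By Fleischner's theorem [8], the least $z$ for which $G_z$ is biconnected is at least $\mathrm{OPT}/2$ [17]. LaRusic and Punnen [13] studied the asymmetric case. They compared seven lower bounds based on degrees, assignments, connectivity and the deletion of one node, and found the best of them to be tight on most of their test problems. Their worst-case guarantee under the triangle inequality, however, was only $\lceil n/2\rceil$.

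An, Kleinberg and Shmoys [1] obtained the ratio $O(\log n/\log\log n)$ by rounding the Held–Karp linear program with thin trees. The strong thin tree theorem of OpenAI [15,16] makes the ratio of that method a constant. We therefore do not claim a constant approximation ratio as new. These results start from a feasible fractional solution, and they do not say which digraphs have one. The question we address is the one behind the bounds of [13]: which combinatorial obstruction determines the optimum, up to a constant factor, in every such instance?

Call a set of nodes in a digraph $D$ an *antichain* if no directed path joins two distinct members. The *width* $\omega(D)$ is the largest size of an antichain. Deleting a nonempty node set $S$ breaks a tour into at most $|S|$ paths. Hence a Hamiltonian digraph satisfies

$$\omega(D-S)\le |S|\qquad\text{for all nonempty }S. \tag{1}$$

We call a strongly connected digraph satisfying (1) *tough*. In a symmetric digraph the width is the number of components, so this extends Chvátal's notion of a 1-tough graph [6].

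Our main result is that this obstruction is the only one, up to a constant factor. For a strongly connected digraph $D$, let $\kappa(D)$ be the least $k$ such that some spanning closed walk visits each node at most $k$ times. Let $\rho(D)=\max_{S\ne\emptyset}\lceil\omega(D-S)/|S|\rceil$. We prove that

$$\rho(D)\le\kappa(D)\le 3K\rho(D), \tag{2}$$

where $K$ is an absolute constant, sixteen times that of the thin tree theorem. There are versions for individual node capacities and for arc capacities (Theorems 6 and 7). In particular, a fixed power of every tough digraph is Hamiltonian. Under the triangle inequality, the least $z$ for which $G_z$ is tough is thus within a constant factor of OPT. In contrast, all seven bounds of [13] can miss OPT simultaneously by a factor exceeding $n/8$.

For undirected graphs, Win's theorem on spanning trees of bounded degree [20] gives $\kappa\le\rho+2$. See Jackson and Wormald [12] for the passage to walks, and Fürer and Raghavachari [9] for an algorithm. The walk is obtained by doubling a tree, which is impossible in a digraph. If the walk may be replaced by several disjoint closed walks, Hoffman's circulation theorem [11] gives exact conditions of a similar kind; see [3]. We are not aware of an earlier directed theorem of the form (2).

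The central step is Theorem 1, which does not use thin trees. It shows that width conditions decide the feasibility of the capacitated Held–Karp relaxation within a factor of 4. Directed flow–cut gaps can be polynomially large [5], although the gap for directed multiway cut is 2 [4,14]. The closest idea we know is Svensson's reduction of the asymmetric TSP to local connectivity [18]. It also passes from requirements on disjoint sets to global connectivity at a constant loss. That reduction needs integral local solutions paid for by node budgets. Our argument works with the dual program and allows arbitrarily small capacities.

Section 2 proves the flow–cut theorem and Section 3 derives its integral forms. Section 4 treats lower bounds for the BTSP. Section 5 applies the results to powers of Eulerian digraphs, and Section 6 contains concluding remarks.

Digraphs $D=(V,E)$ have $n\ge2$ nodes and are simple: opposite arcs are allowed, but loops and parallel arcs are not. Deleting all nodes leaves width zero. The sets of arcs leaving and entering $U\subseteq V$ are $\delta^+(U)$ and $\delta^-(U)$, and their union is $\delta(U)$. We write $x(F)=\sum_{e\in F}x_e$, and $x(X,Y)$ for the sum over the arcs from $X$ to $Y$. The power $D^t$ has an arc $(i,j)$, $i\neq j$, whenever $D$ has a path from $i$ to $j$ with at most $t$ arcs.

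## 2. A flow–cut theorem for connected circulations

A *circulation* is a vector $x\ge0$ on the arcs with equal inflow and outflow at every node. It is *$k$-connected* if $x(\delta^+(U))\ge k$ for all $\emptyset\ne U\subsetneq V$. The 1-connected circulations form the Held–Karp relaxation for spanning closed walks.

An arc set $F$, possibly empty, is *separating* if $D-F$ is not strongly connected. For capacities $u\ge0$, consider the condition

$$u(F)\ge\omega(D-F)\qquad\text{for every separating }F. \tag{3}$$

A *violator* of (3) is a separating set $F$ together with an antichain $A$ of $D-F$ such that $u(F)<|A|$.

**Theorem 1.** *Let $D$ be a digraph with nonnegative rational arc capacities $u$.*

(a) *If there is a $k$-connected circulation $x\le u$, then $u(F)\ge k\,\omega(D-F)$ for every separating $F$.*

(b) *If (3) holds, there is a 1-connected circulation $x\le4u$. For any $u$, such a circulation or a violator can be found in polynomial time.*

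(c) *The factor 4 in (b) cannot be replaced by a constant smaller than 2.*

The dual program below has many nested sets, while an antichain can account only for disjoint ones. We assign time intervals to the sets so that nested sets receive disjoint intervals. Each time then gives an antichain, and we bound the average capacity needed to separate it.

### 2.1. The dual program

Assume that the arcs of positive capacity form a strongly connected spanning subgraph. Let

$$\lambda^*=\min\{\lambda: x\le\lambda u,\ x\text{ a 1-connected circulation}\}.$$

Linear programming duality gives multipliers $w\ge0$ for the capacity constraints with $w\cdot u=1$, such that $\lambda^*$ is the minimum of $w\cdot x$ over all 1-connected circulations. An optimal $x$ and the vector $w$ can be found in polynomial time by the ellipsoid method, using minimum cuts for separation [10].

The dual of minimizing $w\cdot x$ has an optimal solution with laminar support, computable in polynomial time [19, Section 2]. That is, we obtain a family $\mathcal L$ of nonempty proper subsets of $V$, any two nested or disjoint, numbers $y_U>0$ for $U\in\mathcal L$, and node potentials $a_i$, with $\sum_{U\in\mathcal L}y_U=\lambda^*$ and

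$$w_{ij}\ \ge\ a_i-a_j+\sum_{U\in\mathcal L:\ (i,j)\in\delta^+(U)}y_U\qquad\text{for all }(i,j)\in E. \tag{4}$$

In [19] the dual is written with $\delta(U)$. The two forms are equivalent after scaling $y$ and changing the potentials, because
$$2\cdot\mathbf 1_{\delta^+(U)}(i,j)=\mathbf 1_{\delta(U)}(i,j)+\mathbf 1_U(i)-\mathbf 1_U(j).$$

### 2.2. Cuts indexed by time

Think of $a_i$ as the time of node $i$. For $U\in\mathcal L$ and $i\in U$, put

$$d(i,U)=\sum_{W\in\mathcal L:\ i\in W\subseteq U}y_W,\qquad h_U=\max_{i\in U}\Big(a_i+\tfrac12d(i,U)\Big).$$

Choose a node $p_U\in U$ attaining this maximum. We say that $U$ is *active* at time $t$ if

$$h_U-\tfrac12y_U\le t<h_U.$$

Let $N(t)$ be the number of sets active at time $t$. Then

$$\int_{\mathbb R}N(t)\,dt=\tfrac12\lambda^*. \tag{5}$$

An arc is *inner* for $U$ if both ends lie in $U$. An arc $(i,j)\in\delta^+(U)$ is *early* for $U$ if $a_j<h_U$. Let $E_U$ consist of the inner and early arcs, and define

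$$\mu_U=\min\{u(\delta^+(I)\cap E_U):\ p_U\in I\subseteq U\}. \tag{6}$$

A minimizer $I_U$ is found by one minimum cut computation. Finally, let

$$F_t=\{(i,j)\in E:a_i>t\ge a_j\}\ \cup\bigcup_{U\text{ active at }t}\big(\delta^+(I_U)\cap E_U\big).$$

**Lemma 2.** *If $N(t)\ge1$, then $F_t$ is separating, and the nodes $p_U$ of the active sets form an antichain of size $N(t)$ in $D-F_t$. Moreover,*

$$\int_{\mathbb R}u(F_t)\,dt\le w\cdot u+\tfrac12\sum_{U\in\mathcal L}y_U\mu_U.$$

**Proof.** Suppose $W\subsetneq U$ are members of $\mathcal L$. Then $d(p_W,U)\ge d(p_W,W)+y_U$, so $h_W\le h_U-y_U/2$. Hence $W$ and $U$ are never active together. The active sets are therefore pairwise disjoint. Each active $U$ also satisfies

$$a_{p_U}=h_U-\tfrac12d(p_U,U)\le h_U-\tfrac12y_U\le t.$$

Let $U$ be active, and consider a walk in $D-F_t$ that starts at $p_U$ and leaves $I_U$. Its first arc leaving $I_U$ is not in $E_U$. That arc therefore leaves $U$, and its head has time at least $h_U>t$. By the definition of $F_t$, all later nodes of the walk also have time greater than $t$. So the walk cannot end at $p_W$ for any active $W$.

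Taking $W\ne U$ proves the antichain property, since $p_W\notin I_U$. Taking $W=U$ shows that $D-F_t$ is not strongly connected, since $I_U\neq V$.

An arc $(i,j)$ belongs to the first part of $F_t$ for a set of times of measure $\max\{0,a_i-a_j\}$. This is at most $w_{ij}$ by (4) and $w\ge0$. Each $U$ contributes capacity $\mu_U$ for a time $y_U/2$. Adding these contributions proves the inequality. □

### 2.3. Combining the local flows

Each $\mu_U$ is the value of a flow from $p_U$ to the early arcs of $U$. These flows cannot simply be added, because nested sets may use the same arcs. Instead we treat larger sets first. If much of the existing flow leaves $U$, nothing needs to be added. If little leaves, the existing flow uses little of the net capacity of any cut in (6).

**Lemma 3.** $\ \sum_{U\in\mathcal L}y_U\mu_U\le2\,w\cdot u$.

**Proof.** We treat the sets of $\mathcal L$ in order of nonincreasing size. Each treated set $W$ has a supply $\sigma_W\ge0$ and a vector $q^W\ge0$, supported on its early arcs, whose entries sum to $\sigma_W$. We also maintain a vector $g\ge0$. Writing $q=\sum_Wq^W$ and $f=g+q$, we require $f\le u$ and

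$$f(\delta^+(i))-g(\delta^-(i))=\sum_{W\text{ treated}:\ p_W=i}\sigma_W\qquad(i\in V). \tag{7}$$

Thus $g$ is flow that continues from the head of its arc, and $q$ is flow that ends there. Initially all vectors are zero.

*Treating a set $U$.* Every previously treated set contains $U$ or is disjoint from it. Hence $q=0$ and $f=g$ on the inner arcs of $U$. Let $\gamma=f(\delta^+(U))$. If $\gamma\ge\mu_U$, set $\sigma_U=0$ and $q^U=0$.

Otherwise, form a residual network on $U$ and one new sink. Each inner arc $e$ has forward capacity $u_e-f_e$ and backward capacity $f_e$. Each early arc $e$ is redirected to the sink and has capacity $u_e-f_e$.

Consider a cut with source side $I$, where $p_U\in I\subseteq U$, and put $I'=U\setminus I$. By (6), its residual capacity is at least

$$\mu_U-f(I,I')-f(I,V\setminus U)+f(I',I).$$

Summing (7) over $I'$, and using $f=g$ on inner arcs, gives

$$f(I',I)+f(I',V\setminus U)\ge f(I,I').$$

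The residual capacity is therefore at least $\mu_U-\gamma$. By the max-flow min-cut theorem, we can send $\sigma_U=\mu_U-\gamma$ units from $p_U$ to the sink. Record the changes on inner arcs in $g$, and the new flow on early arcs in $q^U$. This preserves $g\ge0$, $f\le u$ and (7).

In either case, immediately after $U$ is treated,

$$f(\delta^+(U))\ge\mu_U\qquad\text{and}\qquad f(\delta^+(U))\ge\sum_{W\in\mathcal L:\ W\supseteq U,\ p_W\in U}\sigma_W. \tag{8}$$

The second inequality follows by summing (7) over $U$, since $q$ still vanishes on its inner arcs. A later step decreases $f$ only on inner arcs of a set contained in $U$ or disjoint from $U$. No such arc is in $\delta^+(U)$. Hence (8) holds for every $U$ at the end.

*The cost of the final flow.* Put $Y=\sum_Uy_Uf(\delta^+(U))$. Using (7), the definition of early arcs, and then (8), we obtain

$$
\begin{aligned}
\sum_{(i,j)\in E}f_{ij}(a_i-a_j)
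&=\sum_W\Big(\sigma_Wa_{p_W}-\sum_{(i,j)\in E}q^W_{ij}a_j\Big)\\
&\ge\sum_W\sigma_W(a_{p_W}-h_W)\\
&=-\tfrac12\sum_W\sigma_W\,d(p_W,W)\\
&=-\tfrac12\sum_Uy_U\sum_{W\supseteq U,\ p_W\in U}\sigma_W\ \ge\ -\tfrac12Y.
\end{aligned}
$$

Now multiply (4) by $f_{ij}$ and sum over all arcs. This gives

$$w\cdot u\ge w\cdot f\ge Y-\tfrac12Y\ge\tfrac12\sum_Uy_U\mu_U.\qquad\square$$

### 2.4. Proof of Theorem 1

(a) Let $Q_1,\dots,Q_m$ be the strong components of $D-F$ containing the members of a maximum antichain. They are proper subsets of $V$. Decompose $x$ into weighted directed cycles.

On each cycle, consider the segments that start with an arc leaving some $Q_l$ and end at the next node of $Q_1\cup\dots\cup Q_m$. These segments are arc-disjoint. Each contains an arc of $F$, since otherwise it would join two different $Q_l$ or enlarge one of them. Thus

$$u(F)\ge x(F)\ge\sum_{l=1}^mx(\delta^+(Q_l))\ge km.$$

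(b) If the arcs of capacity zero form a separating set, that set and any single node form a violator. Otherwise Section 2.1 applies. If $\lambda^*\le4$, return the optimal circulation. If $\lambda^*>4$, then Lemmas 2 and 3 and Eq. (5) give

$$\int u(F_t)\,dt\le2\,w\cdot u=2<\int N(t)\,dt.$$

So $u(F_t)<N(t)$ for some $t$, and Lemma 2 supplies a violator. Both sides are right-continuous step functions. Their breakpoints are among the $a_i$ and the ends of the activity intervals. Since $|\mathcal L|\le2n$, only $O(n)$ values of $t$ need to be tested.

(c) The construction is modeled on Chvátal's 1-tough non-Hamiltonian graph [6]. Take nodes $r_i,v_i^-,v_i^+$ for $0\le i\le m$, and arcs $e_i=(v_i^-,v_i^+)$ of capacity 1. Add arcs $(r_j,v_i^-)$ and $(v_i^+,r_j)$ of capacity $n=3m+3$ whenever $i=0$, $j=0$ or $i=j$.

The digraph is strongly connected. To verify (3), it suffices to consider $F=\{e_i:i\in Z\}$ with $Z\ne\emptyset$. Take the $|Z|$ paths $v_i^+r_iv_i^-$, $i\in Z$. Every node outside these paths lies in the strong component of $r_0$ in $D-F$. This component meets one of the paths: it does so at $r_0$ if $0\in Z$, and otherwise it contains every $r_i$. Hence $|Z|$ walks cover $D-F$, and $\omega(D-F)\le|Z|$.

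Let $x\le\lambda u$ be a 1-connected circulation. For $i\ge1$, the flow leaving $r_i$ and the flow entering $\{r_i,v_i^-,v_i^+\}$ give

$$x(r_i,v_i^-)+x(r_i,v_0^-)\ge1,\qquad x(r_0,v_i^-)+x(v_0^+,r_i)\ge1.$$

Summing these inequalities and using flow conservation, we get

$$2m\le\sum_{i=1}^mx_{e_i}+2x_{e_0}\le(m+2)\lambda.$$

Let $m$ tend to infinity. □

## 3. Spanning closed walks

We round circulations by the method of Asadpour et al. [2], which An et al. [1] adapted to the BTSP. It uses the following two results.

**Theorem 4** (*OpenAI [15,16]*). *There is an absolute integer $\theta\geq1$ such that every $k$-edge-connected loopless multigraph has a spanning tree $T$ with $|T\cap\delta(U)|\le(\theta/k)|\delta(U)|$ for all $U$. The tree can be found deterministically in polynomial time, even if edge multiplicities are given in binary.*

Clearing denominators gives a weighted form. Suppose $x\ge0$ and $M>0$ are rational and $x(\delta(U))\ge M$ for all nonempty proper $U$. Then the support of $x$, with directions ignored, contains a spanning tree $T$ with $|T\cap\delta(U)|\le\theta x(\delta(U))/M$ for all $U$.

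**Theorem 5** (*Hoffman [11]*). *Let $0\le l\le u$ be integral vectors on the arcs. If $l(\delta^-(U))\le u(\delta^+(U))$ for all $U$, there is an integral circulation $f$ with $l\le f\le u$.*

Such an $f$ is found by a maximum flow computation. From now on, $K=16\theta$.

**Theorem 6.** *Let $u\ge0$ be integral and let $k\ge1$ be an integer. If*

$$u(F)\ge Kk\,\omega(D-F)\qquad\text{for every separating }F,$$

*then there is an integral $k$-connected circulation $f\le u$. For any integral $u\geq 0$, such a circulation or a violator for $u/(Kk)$ can be found in time polynomial in $k$ and the input size.*

**Proof.** Apply Theorem 1(b) to $u/(Kk)$. If it returns a circulation, multiply that circulation by $4\theta k$. We obtain a circulation $x\le u$ with $x(\delta(U))\ge8\theta k$ for all nonempty proper $U$.

We choose $2k$ spanning trees in succession, each satisfying

$$|T\cap\delta(U)|\le\frac{x(\delta(U))}{4k}\qquad\text{for all }U. \tag{9}$$

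Let $l$ be the sum of the incidence vectors of the trees chosen so far, and put $x'_e=\max\{0,x_e-l_e\}$. By (9), every nonempty proper $U$ has $x'(\delta(U))\ge x(\delta(U))/2\ge4\theta k$. Theorem 4, applied to $x'\le x$, gives another tree satisfying (9). Each of its arcs has $l_e<x_e\le u_e$, so adding the tree preserves $l\le u$.

After $2k$ trees,

$$l(\delta^-(U))\le\tfrac12x(\delta(U))=x(\delta^+(U))\le u(\delta^+(U)).$$

Theorem 5 gives an integral circulation $f$ between $l$ and $u$. Every tree crosses every cut, so $f(\delta^+(U))=f(\delta(U))/2\ge k$. □

Take $u\equiv1$, and let $\eta$ be the minimum of $|F|/\omega(D-F)$ over separating sets $F$. Theorems 1(a) and 6 show that the largest arc-connectivity of a spanning subdigraph with equal in- and out-degrees at every node lies between $\lfloor\eta/K\rfloor$ and $\eta$. In particular, $\eta\ge1$ is necessary for a spanning closed trail, and $\eta\ge K$ is sufficient.

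We now prove the main result. Taking $b$ constant gives (2).

**Theorem 7.** *Let $D$ be strongly connected, and let $b_i$ be a positive integer for each node $i$.*

(a) *If a spanning closed walk visits each node $i$ at most $b_i$ times, then $\omega(D-S)\le b(S)$ for all nonempty $S\subseteq V$.*

(b) *If $\omega(D-S)\le b(S)$ for all nonempty $S\subseteq V$, then a spanning closed walk visits each node $i$ at most $3Kb_i$ times.*

*In polynomial time one can find either a walk as in (b), or a nonempty set $S$ and an antichain $A$ of $D-S$ with $|A|>b(S)$.*

**Proof.** Removing the visits to $S$ from the walk in (a) leaves at most $b(S)$ walks covering $D-S$. Each contains at most one member of an antichain. This proves (a).

For the remaining statements, form a digraph $D'$ with nodes $i^-,i^+$ for $i\in V$. It has arcs $(i^-,i^+)$ of capacity $3Kb_i$, and arcs $(i^+,j^-)$ of capacity $2nK$ for $(i,j)\in E$. Apply Theorem 6 with $k=1$. If a circulation is returned, an Euler tour of the corresponding multigraph gives the required walk. Its length is polynomial, since each arc of $D$ is used at most $2nK$ times.

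Otherwise we obtain a separating set $F$ and an antichain $A'$ of $D'-F$ with $u(F)<K|A'|\le2nK$. Hence $F=\{(i^-,i^+):i\in S\}$ for some $S$, and $|A'|>3b(S)$. The set $S$ is nonempty because $D'$ is strongly connected.

Let $A$ consist of the nodes $i\notin S$ having a copy in $A'$. Each has exactly one copy there, since $(i^-,i^+)\notin F$. A path between two members of $A$ in $D-S$ would lift to a path between their copies in $D'-F$. So $A$ is an antichain, and $|A|\ge|A'|-2|S|>b(S)$. □

The following shortcutting lemma is known. We include its brief proof.

**Lemma 8** (*An, Kleinberg and Shmoys [1]*). *Given a spanning closed walk of $D$ visiting each node at most $k$ times, one can find a Hamiltonian cycle of $D^{2k-1}$ in polynomial time.*

**Proof.** Divide the positions of the walk into consecutive blocks of size $k$, with the last block possibly smaller. Any $r$ blocks contain more than $(r-1)k$ positions, and hence at least $r$ distinct nodes. By Hall's theorem, we can select one position in each block so that the selected nodes are distinct. Select one occurrence of every remaining node as well. Cyclically consecutive selected positions are at most $2k-1$ steps apart. □

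**Corollary 9.** *If $D$ is tough, then $D^{6K}$ is Hamiltonian.*

**Proof.** Apply Theorem 7 with $b\equiv1$, followed by Lemma 8. □

## 4. Lower bounds for the asymmetric BTSP

### 4.1. The toughness bound (TB)

Let TB be the least arc cost $z$ such that $G_z$ is tough. Hamiltonian digraphs are tough, so $\mathrm{TB}\le\mathrm{OPT}$ for every cost matrix. Toughness is also preserved when arcs are added. The following algorithm uses this bound without computing it exactly.

**Algorithm Certify-BTSP:**

- Step 1: For each distinct arc cost $z$, test whether $G_z$ is strongly connected. If it is, apply the algorithm of Theorem 7 with $b\equiv1$.
- Step 2: Let $z^*$ be the least cost for which a walk is returned. Convert that walk into a tour $H$ by Lemma 8.
- Step 3: Output $H$, $z^*$, and the obstruction found for the largest cost below $z^*$, if there is such a cost.

The obstruction is either a failure of strong connectivity or a pair $(S,A)$ with $|A|>|S|$. It certifies $\mathrm{OPT}\ge z^*$ and can be checked by graph search alone.

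**Theorem 10.** *Algorithm Certify-BTSP runs in polynomial time. If the costs satisfy the triangle inequality, then*

$$z^*\le\mathrm{TB}\le\mathrm{OPT}\le\max_{(i,j)\in H}c_{ij}\le6Kz^*.$$

**Proof.** There are fewer than $n^2$ distinct costs. At the largest, $G_z$ is complete and therefore tough, so $z^*$ exists. For every smaller cost than $z^*$, Step 1 shows that $G_z$ is not tough. Hence $z^*\le\mathrm{TB}$. The ends of each arc of $H$ are joined in $G_{z^*}$ by a path with at most $6K$ arcs, and the triangle inequality gives the last bound. □

Suppose instead that the costs satisfy the $\tau$-triangle inequality $c_{ij}\le\tau(c_{ik}+c_{kj})$, with $\tau\ge1$. Repeatedly halving these paths gives the same result with $(2\tau)^{\lceil\log_2 6K\rceil}$ in place of $6K$.

### 4.2. Deleting a bounded number of nodes

For $1\le s\le n$, let $\mathrm{TB}_s$ be the least arc cost $z$ such that $G_z$ is strongly connected and satisfies (1) for $1\le|S|\le s$. Then

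$$\mathrm{TB}_1\le\mathrm{TB}_2\le\dots\le\mathrm{TB}_n=\mathrm{TB}.$$

Width can be computed by bipartite matching, so $\mathrm{TB}_s$ is computable in $n^{s+O(1)}$ time.

The next lemma turns an obstruction in a power of $D$ into a smaller one in $D$. Charging each node to its two nearest terminals is an idea of Chekuri and Madan [4].

**Lemma 11.** *Let $D$ be strongly connected, and let $A$ be an antichain of $D^t-S$ with $|A|\ge2$. There are sets $S_1,\dots,S_t\subseteq S$ with $\sum_l|S_l|\le2|S|$ such that every walk in $D$ between distinct members of $A$ meets every $S_l$, and contains an arc from $S_l$ to $S_{l+1}$ for each $l<t$.*

**Proof.** For $r\in A$, let $R_r$ be the set of nodes reachable from $r$ in $D^t-S$, including $r$. Define

$$\varphi_r(i)=\min_{r'\in A\setminus\{r\}}\operatorname{dist}_D(R_{r'},i),\qquad S_l=\{i:\varphi_r(i)=l\text{ for some }r\in A\}.$$

A node outside $S$ at distance at most $t$ from $R_{r'}$ belongs to $R_{r'}$. It follows that $S_l\subseteq S$ for $1\le l\le t$, and that $\varphi_r(r)>t$.

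For fixed $i$, the value $\varphi_r(i)$ is the smallest or second smallest of the numbers $\operatorname{dist}_D(R_{r'},i)$, $r'\in A$. So $i$ belongs to at most two of the sets $S_l$.

Along a walk from $r'\in A\setminus\{r\}$ to $r$, the function $\varphi_r$ starts at zero, ends above $t$, and increases by at most one on each arc. It therefore steps from $l$ to $l+1$ for every $0\le l\le t$. □

### 4.3. Analysis of the lower bounds

We recall two bounds from [13].

- The *bottleneck assignment* (BAP) bound is the least $z$ for which node-disjoint cycles cover $G_z$.
- The *enhanced bidirectional bottleneck path* (EBBP) bound is the least $z$ for which every node $i$ has an out-neighbor $j$ and an in-neighbor $k\ne j$ in $G_z$ such that, in $G_z-i$, node $j$ reaches every node and every node reaches $k$.

The EBBP bound dominates the five other bounds compared there [13, Theorem 8].

**Theorem 12.** *For every cost matrix, $\mathrm{TB}\ge\mathrm{BAP}$ and $\mathrm{TB}_1\ge\mathrm{EBBP}$. Hence TB dominates all seven bounds of [13].*

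**Proof.** Suppose that $G_z$ is strongly connected and has no cycle cover. By Hall's theorem there is a set $X$ with $|\Gamma(X)|<|X|$, where $\Gamma(X)$ is the set of heads of arcs with tail in $X$. Put $A=X\setminus\Gamma(X)$ and $S=\Gamma(X)\setminus X$, so that $|A|>|S|$.

After its first node, a path from $A$ in $G_z-S$ stays in $X\cap\Gamma(X)$. Thus $A$ is an antichain. If $S$ were empty, strong connectivity would force $X=V=\Gamma(X)$, which is impossible. Hence $G_z$ is not tough, and $\mathrm{TB}\ge\mathrm{BAP}$.

Now let $z=\mathrm{TB}_1$ and fix a node $i$. The strong components of $G_z-i$ are linearly ordered by reachability. Since $G_z$ is strongly connected, $i$ has an out-neighbor $j$ in the first component and an in-neighbor $k$ in the last. They can be chosen distinct unless there is only one component and $i$ has a single neighbor $j$. In that case $i$ is isolated in $G_z-j$. As $n\ge3$, this gives $\omega(G_z-j)\ge2$, a contradiction. □

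**Theorem 13.** *Let $1\le s\le n$.*

(a) *If the costs satisfy the triangle inequality, then $\mathrm{OPT}\le6K\lceil n/s\rceil\,\mathrm{TB}_s$.*

(b) *If $n\ge4(s+1)$, there is an instance satisfying the triangle inequality with $\mathrm{BAP}=\mathrm{TB}_s=1$ and $\mathrm{OPT}>n/(4(s+1))$.*

**Proof.** (a) Put $z=\mathrm{TB}_s$, $D=G_z$ and $t=\lceil n/s\rceil$. Suppose $D^t$ is not tough. Then there is a nonempty $S$ and an antichain $A$ of $D^t-S$ with $|A|>|S|$. In particular, $|S|<n/2$. Some set $S_l$ from Lemma 11 has

$$|S_l|\le2|S|/t<s.$$

It is nonempty because $D$ is strongly connected. Also, $A$ is an antichain of $D-S_l$ with $|A|>|S_l|$. This contradicts the definition of $z$. Hence $D^t$ is tough, and $D^{6Kt}$ is Hamiltonian by Corollary 9. The triangle inequality completes the proof.

(b) Let $q=\lfloor n/(4(s+1))\rfloor$. Take disjoint layers $L_1,\dots,L_q$ of $s+1$ nodes each. Partition the remaining nodes into $m$ groups of size two, using one group of size three if necessary. Since $n\ge8$, we have $m\ge3n/8-1/2>n/4$.

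Let $D$ contain all arcs within each layer and each group, from $L_l$ to $L_{l+1}$ for $l<q$, from $L_q$ to every group, and from every group to $L_1$. Let $c_{ij}$ be the distance from $i$ to $j$ in $D$.

Each layer and group has a spanning cycle, so $\mathrm{BAP}=1$. Deleting at most $s$ nodes leaves a node in every layer and a node in some group. The remaining digraph is strongly connected, so $\mathrm{TB}_s=1$.

Nodes in different groups are at distance $q+1$. Deleting the at most $n/4$ layer nodes from $G_q$ therefore leaves width $m>n/4$. Hence $\mathrm{OPT}\ge q+1$. □

Table 1 summarizes these results. Its first row follows from Theorems 12 and 13(b) with $s=1$, together with the $\lceil n/2\rceil$ guarantee of [13].

**Table 1.** Worst-case ratio of OPT to each bound under the triangle inequality.

| Lower bound | Worst-case ratio | Computation |
|---|---|---|
| Best of the seven bounds in [13] | $\Theta(n)$ | Polynomial time |
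| $\max\{\mathrm{BAP},\mathrm{TB}_s\}$, $1\le s\le n$ | $\Theta(n/s)$ | $n^{s+O(1)}$ time |
| Certified value $z^*\le\mathrm{TB}$ | $O(1)$ | Polynomial time |

## 5. Powers of Eulerian digraphs

Colón and Urschel [7] proved that the $\lceil\frac12\sqrt n\log_2^2n\rceil$th power of a connected simple Eulerian digraph is Hamiltonian. They also gave infinitely many examples whose $\lfloor\sqrt n/2\rfloor$th power is not. Corollary 9 reduces the upper bound to a counting argument and removes the logarithmic factor.

**Theorem 14.** *If $D$ is a connected simple Eulerian digraph on $n\geq2$ nodes, then $D^{12K\lceil\sqrt n\rceil}$ is Hamiltonian.*

**Proof.** Put $t=2\lceil\sqrt n\rceil$. By Corollary 9, it suffices to show that $D^t$ is tough. Suppose instead that $S$ is nonempty and $A$ is an antichain of $D^t-S$ with $|A|>|S|$. Take the sets $S_l$ of Lemma 11.

Mark one occurrence of each member of $A$ on an Euler tour of $D$. This divides the tour into $|A|$ arc-disjoint walks between distinct members of $A$. For $l<t$, each of them has an arc from $S_l$ to $S_{l+1}$. Since $D$ is simple, $|S_l||S_{l+1}|\ge|A|$, and so

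$$|S_l|+|S_{l+1}|\ge2\sqrt{|A|}>2\sqrt{|S|}.$$

Summing over $l=1,3,\dots,t-1$ gives $2|S|>t\sqrt{|S|}$. Thus $|S|>t^2/4\ge n$, which is impossible. □

## 6. Conclusions and discussion

Up to an absolute constant factor, a strongly connected digraph forces a spanning closed walk to revisit nodes for only one reason: deleting a few nodes leaves a large antichain. Under the triangle inequality, this obstruction determines the asymmetric BTSP optimum within a constant factor. It also explains a difference between the two versions of the problem. Deleting one node suffices for a constant-factor bound in the symmetric case, whereas $\mathrm{TB}_s$ achieves a constant factor in the asymmetric case only when $s=\Omega(n)$.

The constants remain open. The best factor in Theorem 1(b) lies between 2 and 4. The constant $K$ comes from the thin tree theorem, and we make no claim that Algorithm Certify-BTSP is practical. A direct combinatorial proof of Theorem 7 might give a small constant and an algorithm suitable for computational study.
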